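\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hyp}{{}_2F_1}
\DeclareMathOperator{\capa}{cap}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\large\bf Toeplitz determinants, resonances and recurrence times for large real powers of random unitary matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Let $P_N(t)$ be the probability that all eigenvalues of $U^t$ lie in a fixed arc around $1$, where $U$ is an $N\times N$ Haar unitary matrix. Marchal obtained its asymptotics at fixed integer times and at small times. We treat real times $t\to\infty$. When $N/t$ is bounded we determine $P_N(t)$ up to a factor $1+o(1)$. The formula contains power-law resonances, absent at integer times, when $N/t$ is close to a positive integer. With no restriction on $N/t$ we determine $\ln P_N(t)$ up to $o(N)$. Finally we prove that the rescaled times of successive returns converge to a Poisson process as $N\to\infty$. This settles Marchal's two conjectures on the first return time.

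\section{Summary of the article and main results}

The main theorem of \cite{M1} (theorem 5.1 there) gives the large $N$ expansion of the strong return probability $P_N(t)$ when $t$ is fixed and is either small or an integer. Later work covers fixed sets of cuts in great generality \cite{BGK,CFWW}, and all integer times through an exact factorization \cite{Rains,Fahs,M2,M3}. Neither approach applies to a large non-integer time: the number of arcs is then unbounded and the rotation symmetry is lost. Marchal asked in \cite[section 3.3]{M3} how much of the integer-time formula survives at real times. We answer this question for $t\to\infty$. Throughout, the return arc has a fixed length $2\pi\epsilon$ with $0<\epsilon<1$. Our results are the following.
\begin{itemize}
\item Theorem \ref{T1} gives $P_N(t)$ up to a factor $1+o(1)$ as $t\to\infty$ through all real values, uniformly for $N\le Mt$ with $M$ fixed. The critical times $2k\pm\epsilon$ excluded in \cite{M1} are allowed. The integer-time formula is correct up to a bounded factor when $N/t$ stays away from the positive integers. Near $N=nt$ it must be multiplied by a factor of order $((1+|N-nt|)/t)^{\beta_n^2}$, with an explicit $\beta_n$.
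\item Theorem \ref{T2} is a coarser two-sided bound for $4\le t\le N$. Together the two theorems give $\ln P_N(t)$ up to $o(N)$ as $t\to\infty$, uniformly in all $N\ge1$ (corollary \ref{C2}). We do not obtain the constant term when $N/t\to\infty$.
\item Theorem \ref{T3} passes from one time to several and gives a Poisson limit for the returns as $N\to\infty$. It contains conjectures 8.1 and 8.2 of \cite{M1}.
\end{itemize}
Section \ref{S2} contains definitions and known results. The three theorems are proved in sections \ref{S3}, \ref{S4} and \ref{S5}. Two technical computations are placed in the appendices.

\section{Real powers of random unitary matrices and known results}\label{S2}

\subsection{Return times and Toeplitz determinants}

Let $\theta_1,\dots,\theta_N\in[-\pi,\pi]$ be the eigenangles of $U$, and let $f$ be the indicator function of $[-\pi\epsilon,\pi\epsilon]+2\pi\Z$. As in \cite{M1}, $t\geq0$ is a \textbf{strong return time} if $f(t\theta_j)=1$ for all $j$. For a function $g$ on $(-\pi,\pi)$ with Fourier coefficients $g_j$, put $D_N(g)=\det(g_{j-k})_{0\le j,k<N}$ and $D_0(g)=1$. By Heine's identity,
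\[
P_N(t)=D_N(w),\qquad w(\theta)=f(t\theta)\quad(|\theta|<\pi).
\]
The support $I(t)$ of $w$ is a union of about $t$ arcs of the unit circle. They are evenly spaced, except at $\theta=\pm\pi$ when $t\notin\N$.

Let $\Phi_n$ be the monic orthogonal polynomials for the weight $f\,d\varphi/2\pi$. They have real coefficients. Put $\Phi_n^*(\zeta)=\zeta^n\Phi_n(1/\zeta)$, and let $\eta_n=D_{n+1}(f)/D_n(f)$ be their squared norms. Szeg\H{o}'s recursion \cite{Simon} reads
\begin{equation}\label{rec}
\Phi_n^*=\Phi_{n-1}^*-a_n\zeta\Phi_{n-1},\qquad \eta_n=(1-a_n^2)\eta_{n-1},\qquad |a_n|<1,
\end{equation}
with $\eta_0=\epsilon$ and $a_1=\sin(\pi\epsilon)/(\pi\epsilon)$. The piecewise linear interpolation of $n\mapsto\ln D_n(f)$ is
\[
F(x)=x\ln\epsilon+\sum_{n\ge1}(x-n)_+\ln(1-a_n^2).
\]

\subsection{Earlier results}

\begin{proposition}[Rains \cite{Rains}, Fahs \cite{Fahs}]\label{Pint}
If $t\in\N^*$, then $\ln P_N(t)=tF(N/t)$.
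\end{proposition}

\begin{proposition}[Widom \cite{Widom}]\label{PW}
For $x\ge0$, $F(x)=x^2\ln\sin\frac{\pi\epsilon}2+O(\ln(2+x))$.
\end{proposition}

Proposition \ref{Pint} is used in \cite{M3} to expand $\ln P_N(t)$ to all orders at integer times. Duits and Johansson \cite{DJ} studied Toeplitz determinants whose symbols have integer frequencies growing with $N$. An exponent of the same arcsine type as ours occurs for determinants built on the Hilbert matrix \cite{FG}.

Concerning first returns, Kotowski and Oszmaniec \cite{KO} proved exponential upper and lower bounds for quantum recurrence times, without a limit law. Limit laws for rotations of a torus are known when the target shrinks in fixed dimension \cite{DMS}. Poisson limits appear when the dimension is sent to infinity afterwards \cite{Vin}; see also \cite{Sod}. In theorem \ref{T3} the arc is fixed and the frequencies may be correlated.

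We shall also use the Logvinenko--Sereda theorem (see \cite{Kov}).

\begin{proposition}\label{PLS}
Suppose that $E\subset\R$ meets every interval of length $4\pi$ in a set of measure at least $2\pi\epsilon$. For each $B$ there is $c=c(B,\epsilon)>0$ such that $\int_E|g|^2\ge c\int_\R|g|^2$ for all $g\in L^2(\R)$ with spectrum in $[-B,B]$.
\end{proposition}

\section{Probability of a strong return time for bounded $N/t$}\label{S3}

In this section an integer $M\ge1$ is fixed, $t$ is large, and constants depend only on $M$ and $\epsilon$.

\subsection{Form of the asymptotics}

The resonances are described by
\[
\beta_n=\beta_n(t)=\frac1\pi\arcsin|a_n\sin\pi nt|,\qquad
\mathcal G_\beta(x)=\frac{G(1+x+\beta)\,G(1+x-\beta)}{G(1+x)^2},
\]
where $G$ is the Barnes function.

The remaining constant depends on $t$ through $\omega=t\bmod2$. For a $2\pi$-periodic function $g$ of bounded variation, so that $g_j=O(1/|j|)$, set
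\[
g^\omega(\varphi)=g(\varphi-\pi\omega\operatorname{sgn}\varphi),\qquad
g^\sharp(y)=\sum_{j\ne0}g_j\frac{\sin\pi j\omega}{\pi(j-y)} .
\]
Let $n\geq0$, $\xi\in(n,n+1)$ and $\Phi(\varphi)=\Phi_n^*(e^{i\varphi})$. The poles of $\Phi^\sharp$ lie in $\{1,\dots,n\}$. By orthogonality, $(f\Phi)^\sharp$ has no pole in $(-1,n+1)$. Choose $\chi\in C_c^\infty((-1,n+1))$ equal to $1$ near $[0,\xi]$, and define in $L^2(\R,d\varphi/2\pi)$
\[
\mathsf e(\varphi)=\int_{\R\setminus[0,\xi]}\Phi^\sharp(y)e^{iy\varphi}dy,\qquad
\mathsf s(\varphi)=\int_\R\chi(y)(f\Phi)^\sharp(y)e^{iy\varphi}dy .
\]
Let $\Pi_\xi$ be the projection on the functions with spectrum in $[0,\xi]$. By proposition \ref{PLS}, the Wiener--Hopf operator $W=\Pi_\xi f^\omega\Pi_\xi$ is invertible on the range of $\Pi_\xi$. With $\mathsf r=\Pi_\xi(f^\omega\mathsf e-\mathsf s)$, put
\begin{equation}\label{lam}
\lambda(\xi,\omega)=\frac1{\eta_n}\Big[(f|\Phi|^2)^\sharp(0)-2\Re\ip{\mathsf s}{\Phi^\omega-\mathsf e}-\ip{f^\omega\mathsf e}{\mathsf e}+\ip{W^{-1}\mathsf r}{\mathsf r}\Big].
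\end{equation}
Proposition \ref{Pfar} below shows that this does not depend on $\chi$.

\begin{theorem}\label{T1}
The integral
\[
\Delta_M(x,\omega)=-\int_0^x\Big(\lambda(\xi,\omega)+\sum_{n=1}^M\frac{\beta_n(\omega)^2}{\xi-n}\Big)d\xi
\]
converges absolutely and is continuous on $[0,M]\times\R/2\Z$. As $t\to\infty$ through real values, uniformly for $1\le N\le Mt$,
\begin{equation}\label{main}
P_N(t)=\epsilon^N\,\prod_{n=1}^M\frac{\mathcal G_{\beta_n}(nt-N)}{\mathcal G_{\beta_n}(nt)}\;\exp\big(\Delta_M(N/t,t)+o(1)\big).
\end{equation}
When $nt\in\Z$, the $n$-th factor is defined by continuity in $t$ and equals $(1-a_n^2)^{(N-nt)_+}$. In the same range,
\begin{equation}\label{main2}
\ln P_N(t)=tF(N/t)+\sum_{n=1}^M\beta_n^2\,\ln\frac{1+|N-nt|}{t}+O(1).
\end{equation}
\end{theorem}

\begin{remark}\rm
At integer times $\beta_n$ and $\lambda$ vanish, in agreement with proposition \ref{Pint}. At $t=N+\frac12$ we get
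\[
P_N(N+\tfrac12)\asymp\epsilon^NN^{-\beta^2},\qquad \beta=\frac1\pi\arcsin\frac{\sin\pi\epsilon}{\pi\epsilon}.
\]
Thus the equivalent $\epsilon^N(\frac2t\lfloor\frac t2\rfloor)^N$ proposed for $t>N$ in \cite[section 4.3]{M1} is off by a power of $N$ at such times.
\end{remark}

We write $P_N(t)=\prod_{k=0}^{N-1}h_k$ with $h_k=D_{k+1}(w)/D_k(w)$, and estimate each $h_k$ with a trial function.

\subsection{An exact identity}

We work in $L^2((-\pi,\pi),d\theta/2\pi)$ and write
\[
z^x=e^{ix\theta}\quad(x\in\R),\qquad \zeta=z^t,\qquad \delta=\pi-|\theta| .
\]
Let $\Pi$ be the projection on the span of $1,z,\dots,z^k$, and let $T=\Pi w\Pi$ act on this span. Cramer's rule gives $1/h_k=\ip{T^{-1}1}{1}$.

\begin{lemma}\label{Lid}
For $k<Mt$ we have $\|T^{-1}\|\le C$. Let $c\in\R$ and $q,s\in L^2$ satisfy $\Pi(wq)=c+\Pi s$. Put $e=q-\Pi q$ and $r=\Pi(we-s)$. Then
\begin{equation}\label{id}
\frac{c^2}{h_k}=\ip{wq}{q}-2\Re\ip{s}{q-e}-\ip{we}{e}+\ip{T^{-1}r}{r}.
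\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be in the range of $\Pi$, and extend $p$ and $w$ with period $2\pi$. The function $\psi(\theta)=\sin(\theta/2)/(\theta/2)$ satisfies $\sum_j\psi(\theta+2\pi j)^2=1$. Apply proposition \ref{PLS} to $g(\varphi)=(p\psi)(\varphi/t)$, whose spectrum lies in $[-1,M+1]$, and to $E=\{\varphi:w(\varphi/t)=1\}$. This gives $\|p\|^2\le C\ip{wp}{p}$.

Now take $p=\Pi q=q-e$. Then $c=Tp+r$, so
\[
c^2/h_k=\ip{wp}{p}+2\Re\ip{we-s}{p}+\ip{T^{-1}r}{r}.
\]
Finally $\ip{wp}{p}+2\Re\ip{we}{p}=\ip{wq}{q}-\ip{we}{e}$.
\end{proof}

The following bound will control $s$. Let $S\in C^2(\R)$ be supported in an interval of length $O(t)$, with $|S^{(i)}|\le C\Lambda t^{-1-i}$ for $i\le2$. Since $|1+z|\asymp\delta$, the trivial bound and two summations by parts give
\begin{equation}\label{sbp}
\Big|\sum_{m\in\Z}(-1)^mS(m)z^m\Big|\le\frac{C\Lambda}{(1+t\delta)^2}.
\end{equation}

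\subsection{Degrees away from the resonances}

\begin{proposition}\label{Pfar}
Let $0\le k<Mt$ and $n=\lfloor k/t\rfloor$.
\begin{itemize}
\item[(a)] If $\operatorname{dist}(k,t\N^*)\ge t/10$, then $\ln(h_k/\eta_n)=O(1/t)$.
\item[(b)] If $t\to\infty$, $t\bmod 2\to\omega$ and $k/t\to\xi\notin\Z$, then $t\ln(h_k/\eta_n)\to-\lambda(\xi,\omega)$.
\end{itemize}
\end{proposition}

\begin{proof}
By termwise integration, the $m$-th Fourier coefficient of $g(t\theta)$ is
\[
g_0\mathbf 1_{m=0}+(-1)^mt^{-1}g^\sharp(m/t),
\]
unless $m/t$ is an integer $j\neq0$ with $g_j\ne0$. Here $\sharp$ is taken with parameter $t\bmod2$.

Take $q(\theta)=\Phi(t\theta)$ and $c=\eta_n$. Then
\[
\ip{wq}{q}=\eta_n+t^{-1}(f|\Phi|^2)^\sharp(0).
\]
The coefficients of $e$ are $(-1)^mt^{-1}\Phi^\sharp(m/t)$ for $m\notin[0,k]$. We may take for $s$ the function with coefficients $(-1)^mt^{-1}\chi(m/t)(f\Phi)^\sharp(m/t)$, where in case (a) $\chi=1$ on $[0,n+\frac9{10}]$. Then $\|e\|^2=O(1/t)$, $q$ is bounded, and $s$ satisfies \eqref{sbp} with $\Lambda=1$. So the last three terms of \eqref{id} are $O(1/t)$, which proves (a).

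For (b), extend functions with period $2\pi$ and put $(Jg)(\varphi)=g(\pi+\varphi/t)\mathbf 1_{|\varphi|<\pi t}$. Then $\ip{Jg}{Jg'}=t\ip{g}{g'}$. Clearly $Jw\to f^\omega$ and $Jq\to\Phi^\omega$, boundedly and almost everywhere.

Suppose that $g$ has coefficients $(-1)^mt^{-1}\gamma_t(m)$ and that $\gamma_t(\lfloor ty\rfloor)\to\gamma(y)$ in $L^2(\R)$. Then $Jg\to\int\gamma(y)e^{iy\varphi}dy$ in $L^2$. Indeed, testing against $C_c^\infty$ functions gives weak convergence, and Parseval's identity gives convergence of the norms. Hence $Je\to\mathsf e$ and $Js\to\mathsf s$ in $L^2$. By \eqref{sbp}, $Js\to\mathsf s$ in $L^1$ as well.

Let $\tilde\Pi$ be the orthogonal projection of $L^2(\R)$ on the range of $J\Pi$. The same observation shows that $\tilde\Pi\psi\to\Pi_\xi\psi$ for $\psi\in C_c^\infty$, so $\tilde\Pi\to\Pi_\xi$ strongly. The operators $\tilde\Pi(Jw)\tilde\Pi+1-\tilde\Pi$ therefore converge strongly to $W+1-\Pi_\xi$. Their inverses are uniformly bounded by lemma \ref{Lid}, so they converge strongly too. Passing to the limit in each term of \eqref{id} gives $t(\eta_n^2/h_k-\eta_n)\to\eta_n\lambda(\xi,\omega)$.
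\end{proof}

\subsection{Crossing a resonance}

As $k$ passes $nt$, the ratio $h_k$ moves from $\eta_{n-1}$ to $\eta_n$. We show that the profile of this transition is
\[
H_n(k)=\prod_{j\in\Z,\ j\le k}\Big(1-\frac{\beta_n^2}{(j-nt)^2}\Big)=\frac{\Gamma(x)^2}{\Gamma(x+\beta_n)\Gamma(x-\beta_n)},\qquad x=nt-k.
\]
A factor with $j=nt$ is defined by continuity in $t$ and equals $1-a_n^2$. All factors lie in $(0,1]$. By Euler's product for the sine, their product over all $j\in\Z$ is $1-\sin^2\pi\beta_n/\sin^2\pi nt=1-a_n^2$. Hence $1-a_n^2\le H_n(k)\le1$, and for $|k-nt|\ge1$,
\begin{equation}\label{Hexp}
\ln H_n(k)=\mathbf 1_{k>nt}\ln(1-a_n^2)+\frac{\beta_n^2}{k-nt}+O\big(|k-nt|^{-2}\big).
\end{equation}

Fix $\sigma\in(0,\frac12)$ with $\sin\pi\sigma\ge\max_{n\le M}|a_n|$, and put $d=1+|x|$. For $0\le\nu<1$, an \emph{atom of order $\nu$} is a function $z^\alpha g(\theta)$ with $g$ smooth on $(-\pi,\pi)$ and
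\[
|g^{(i)}(\theta)|\le C\delta^{-i}(d\delta)^{-\nu}\qquad(0\le i\le4).
\]
We call $\alpha\in\R$ its \emph{centre}. In a product of atoms, the orders add and so do the centres. The next two lemmas are proved in the appendices. A frequency of a function is an integer $m$ at which its Fourier coefficient is non-zero.

\begin{lemma}\label{Lmodel}
Let $x\in\R\setminus\Z$, $|a|\le\sin\pi\sigma$, and $\sin\pi b=a\sin\pi x$ with $|b|\le\sigma$. Put $H=\Gamma(x)^2/(\Gamma(x+b)\Gamma(x-b))$. There are $u,v\in L^2$ such that:
\begin{itemize}
\item[(i)] $u-1$ and $z^x(v+au)$ have only frequencies $m>0$, the function $u+av-H$ has only frequencies $m<0$, and $z^xv$ has only frequencies $m\le0$;
\item[(ii)] $u$ and $v$ are sums of at most three atoms of order $0$ or $\sigma$, with centres in $[-d,d]$ and constants depending only on $\sigma$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{Losc}
The Fourier coefficients of an atom of order $\nu$ and centre $\alpha$ have the form $(-1)^mA(m)$, where $A$ is smooth on $\R$ and
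\[
|A^{(i)}(y)|\le C|y-\alpha|^{-1-i}\big(|y-\alpha|/d\big)^\nu\qquad(|y-\alpha|\ge1,\ 0\le i\le2).
\]
\end{lemma}

\begin{proposition}\label{Pnear}
Let $k<Mt$, $1\le n\le M$ and $|k-nt|<t/10$. With $d=1+|k-nt|$,
\[
h_k=\eta_{n-1}H_n(k)\Big(1+O\big(t^{-1}(t/d)^{2\sigma}\big)\Big).
\]
\end{proposition}

\begin{proof}
By continuity in $t$ we may assume $nt\notin\Z$. We have $d\le t/8$ for $t\geq40$. Write $a=a_n$, $\eta=\eta_{n-1}$, $H=H_n(k)$ and $\Lambda=(t/d)^\sigma$. Let $X=\Phi_{n-1}^*(\zeta)$ and $Y=\zeta\Phi_{n-1}(\zeta)$. Expand $wX=\sum_jx_j\zeta^j$ and $wY=\sum_jy_j\zeta^j$. These are Fourier series in the variable $t\theta$ of functions of bounded variation. They converge boundedly, and $x_j,y_j=O(1/|j|)$. Orthogonality and \eqref{rec} give
\begin{equation}\label{xy}
(x_0,y_0)=\eta(1,a),\qquad (x_n,y_n)=\eta(a,1),\qquad x_j=y_j=0\quad(0<j<n).
\end{equation}
Take $u,v$ from lemma \ref{Lmodel} with $x=nt-k$, so that $\zeta^n=z^kz^x$. We apply lemma \ref{Lid} to
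\[
q=uX+vY,\qquad c=\eta H.
\]

\emph{The function $e$.} The function $q$ is the sum of $u$, of $\zeta^nv$, and of a linear combination of the $\zeta^lu$ and $\zeta^lv$ with $0<l<n$. By (i), $u$ has no frequency below $0$ and $\zeta^nv$ has none above $k$. So each of these terms contributes to $e$ only at frequencies whose distance from the centres of its atoms is at least $t/2$. Since $\sigma<\frac12$, lemma \ref{Losc} gives $\|e\|^2\le C\Lambda^2/t$.

\emph{The function $s$.} By \eqref{xy},
\[
wq=\eta(u+av)+\eta\zeta^n(v+au)+\sum_{j\notin[0,n]}\zeta^j(x_ju+y_jv).
\]
By (i), $\Pi$ maps the first term to $c$ and the second to $0$. In the last sum, the centres of the $j$-th term are at distance $\asymp|j|t$ from the points of $[-t/2,k+t/2]$. By lemma \ref{Losc}, the coefficients of the sum on this interval are $(-1)^mS(m)$, with
\[
|S^{(i)}|\le C\sum_{j\ne0}|j|^{-1}(|j|t)^{-1-i}(|j|t/d)^\sigma\le C\Lambda t^{-1-i}\qquad(i\le2).
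\]
Multiply $S$ by a cutoff that varies on scale $t$, equals $1$ on $[0,k]$ and is supported inside the interval. This defines an admissible $s$ satisfying \eqref{sbp}. As $|q|\le C(1+(d\delta)^{-\sigma})$, we obtain $\|s\|^2+|\ip{s}{q}|\le C\Lambda^2/t$. Hence the last three terms of \eqref{id} are $O(\Lambda^2/t)$.

\emph{The main term.} Expand $w|X|^2$, $w|Y|^2$ and $wX\overline Y$ in powers of $\zeta$. By \eqref{xy} the constant terms are $\eta$, $\eta$ and $a\eta$. By (i), their contribution to $\ip{wq}{q}$ is
\[
\eta\big(\ip{u+av}{u}+\ip{v+au}{v}\big)=\eta H.
\]
The other coefficients are $O(1/|j|)$. The functions $|u|^2$, $|v|^2$ and $u\overline v$ are sums of atoms of order at most $2\sigma<1$ with centres in $[-t/4,t/4]$. By lemma \ref{Losc} at $m=0$, the terms with $j\ne0$ contribute at most
\[
C\sum_{j\ne0}|j|^{-1}(|j|t)^{-1}(|j|t/d)^{2\sigma}\le C\Lambda^2/t.
\]

Thus $c^2/h_k=c+O(\Lambda^2/t)$. Since $c\ge\eta_n$ and $\Lambda^2/t\le t^{2\sigma-1}\to0$, the claim follows.
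\end{proof}

\subsection{Proof of theorem \ref{T1}}

Put $R_k=\ln(h_k/\epsilon)-\sum_{n=1}^M\ln H_n(k)$. The relation $G(x+1)=\Gamma(x)G(x)$ gives
\[
\prod_{k=0}^{N-1}H_n(k)=\frac{\mathcal G_{\beta_n}(nt-N)}{\mathcal G_{\beta_n}(nt)}.
\]
It remains to study $\sum_{k<N}R_k=\int_0^{N/t}tR_{\lfloor t\xi\rfloor}\,d\xi$. Note that $1+|\lfloor t\xi\rfloor-nt|\ge t|\xi-n|$. Propositions \ref{Pfar}(a) and \ref{Pnear}, together with \eqref{Hexp}, therefore yield
\[
|tR_{\lfloor t\xi\rfloor}|\le C\operatorname{dist}(\xi,\Z)^{-2\sigma}\qquad(0<\xi<M).
\]
The right-hand side is integrable.

Consider any sequence with $t\to\infty$, $t\bmod2\to\omega$ and $N/t\to x$. By proposition \ref{Pfar}(b) and \eqref{Hexp}, for $\xi\notin\Z$,
\[
tR_{\lfloor t\xi\rfloor}\to-\lambda(\xi,\omega)-\sum_{n=1}^M\frac{\beta_n(\omega)^2}{\xi-n}.
\]
By dominated convergence, the integral $\Delta_M(x,\omega)$ converges absolutely and is the limit of $\sum_{k<N}R_k$. This holds along every such sequence, and every $(x,\omega)$ is reached by one. A diagonal argument then shows that $\Delta_M$ is continuous, and compactness gives the uniformity in \eqref{main}. Summing \eqref{Hexp} over $0\le k<N$ gives \eqref{main2}. \qed

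\section{Probability of a strong return time for arbitrary $N/t$}\label{S4}

We write $\capa$ for the logarithmic capacity. Constants in this section depend only on $\epsilon$.

\begin{theorem}\label{T2}
For all real $t$ with $4\le t\le N$,
\[
0\le N^2\ln\capa I(t)-\ln P_N(t)\le C\Big(t\ln^2\frac{2N}t+\frac Nt\Big).
\]
\end{theorem}

The first inequality is a direct use of a known bound from the theory of the strong Szeg\H{o} theorem. The second uses a transport to the equilibrium measure, an idea familiar for log-gases \cite{Sh}.

\subsection{The equilibrium measure}

Parametrize the circle by $e^{2\pi iy}$, $y\in\R/\Z$, and discard a possible isolated point of $I(t)$. Then $I(t)$ consists of at most $t+1$ \emph{regular} arcs of length $\epsilon/t$, and at most one \emph{exceptional} arc, through $y=\frac12$, of length at most $2/t$. Let $\mu=\rho(y)dy$ be its equilibrium measure, and let
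\[
g(z)=\int\ln|z-e^{2\pi iy}|\,d\mu(y)-\ln\capa I(t)
\]
be its Green function. The density $\rho$ is the sum of the two normal derivatives of $g$. Since $g\ge\ln^+|z|$, we have $\rho\ge1$ on $I(t)$. By a theorem of Benko, Dragnev and Totik \cite{BDT}, the equilibrium density of a compact subset of a circle is convex on every arc of the set.

\begin{lemma}\label{Lrho}
The integral of $\rho^{3/2}$ over the union of the regular arcs is at most $C$. The integral of $\rho\ln\rho$ over the exceptional arc is at most $C/t$.
\end{lemma}

\begin{proof}
Let $\gamma=g(z_0)$ be the maximum of $g$ on the unit circle. By the maximum principle, $g\le\gamma+\ln^+|z|$. The set $I(t)$ contains an arc of Euclidean length $2\pi\epsilon/t$ lying within distance $13/t$ of $z_0$. By Beurling's estimate, its harmonic measure at $z_0$ in the disc of radius $30/t$ about $z_0$ is at least some $c(\epsilon)>0$. Thus $\gamma\le(1-c)(\gamma+30/t)$, that is, $\gamma\le C/t$.

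Let $I$ be a component of $I(t)$ of length $\ell\le2/t$, with Green function $g_I$. Its capacity is $\sin(\pi\ell/2)$. Let $D$ be the disc of radius $20/t$ about its midpoint. On $\partial D$ we have $g\le C/t$ and $g_I\ge L:=\ln(8/(t\ell))\ge1$. Hence $g\le Cg_I/(tL)$ in $D$. Comparing normal derivatives, with $y$ measured from the midpoint,
\[
\rho(y)\le\frac C{tL}\,\frac{\cos\pi y}{\sqrt{\sin^2(\pi\ell/2)-\sin^2\pi y}}\le\frac{C}{tL\sqrt{\ell^2/4-y^2}}.
\]
For $\ell=\epsilon/t$ this gives $\int_I\rho^{3/2}\le C/t$. For any $\ell$ it gives $\int_I\rho\ln\rho\le C(L+1)/(tL)\le C/t$.
\end{proof}

\subsection{Proof of theorem \ref{T2}}

For real $V$ with $\sum|m||V_m|^2<\infty$, one has \cite{Joh}, \cite[chapter 6]{Simon}
\[
\ln D_N(e^V)\le NV_0+\sum_{m\ge1}m|V_m|^2.
\]
Take $V=-2Ng$ on the circle, so that $w\le e^V$ almost everywhere. Then $V_0=2N\ln\capa I(t)$ and $V_m=N\hat\mu(m)/|m|$ for $m\neq0$. Since $\sum_{m\ge1}|\hat\mu(m)|^2/m=-\ln\capa I(t)$, the first inequality follows.

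For the second, let $S:\R\to\R$ be an increasing map with $S(x+1)=S(x)+1$ that sends Lebesgue measure to $\mu$. It has one jump per gap of $I(t)$, and $S'=1/\rho\circ S$ elsewhere. Put $\psi=-\ln S'\ge0$ and
\[
\mathcal L(x,x')=\ln\Big|\frac{\sin\pi(S(x)-S(x'))}{\sin\pi(x-x')}\Big|,\qquad\text{so that}\quad \iint_{[0,1]^2}\mathcal L=\ln\capa I(t).
\]
With $X_j=\theta_j/2\pi$, a change of variables in Weyl's formula gives
\[
P_N(t)=\E\exp\Big(\sum_{i\ne j}\mathcal L(X_i,X_j)-\sum_i\psi(X_i)\Big).
\]
The two-point function of the $X_j$ is $N^2-K(x-x')$, where $K(h)=\sin^2(\pi Nh)/\sin^2(\pi h)$ has integral $N$. By Jensen's inequality,
\begin{equation}\label{jen}
\ln P_N(t)\ge N^2\ln\capa I(t)-2\int_0^{1/2}K(h)\Psi(h)\,dh,
\end{equation}
where
\[
\Psi(h)=\int_0^1\big(\mathcal L(x+h,x)+\psi(x)\big)dx\le Ch^2+\int_0^1\Big(\ln\frac{S(x+h)-S(x)}h+\psi(x)\Big)dx.
\]

Put $s=\min(1,th)$. Let $B$ be the set of $x\in[0,1]$ for which $[x,x+h]$ contains a jump, so that $|B|\le2s$. The difference quotient has integral $1$ over $[0,1]$. By concavity, the integral of its logarithm over $B$ is at most $|B|\ln(1/|B|)\le Cs\ln(2/s)$.

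Outside $B$ that logarithm is at most $-\min_{[x,x+h]}\psi$. Between consecutive jumps $\alpha<\alpha'$, the convexity of $\rho$ shows that $\psi$ decreases up to some point $x_*$ and then increases. If $\alpha'-\alpha>2h$, it follows that
\[
\int_\alpha^{\alpha'-h}\min_{[x,x+h]}\psi\;dx\ge\int_{\alpha+h}^{\alpha'-h}\psi(x')\,dx'.
\]
To see this, match $x'$ with $x=x'-h$ if $x'\le x_*$, and with $x=x'$ otherwise.

These terms cancel $\int\psi$, except on the $h$-neighbourhood of the jumps, which has measure at most $4s$. By lemma \ref{Lrho}, $\int e^{\psi/2}dx\le C$ over the preimage of the regular arcs. By Jensen's inequality, that part of the neighbourhood contributes at most $Cs\ln(2/s)$. The exceptional arc contributes at most $C/t$. Therefore
\[
\Psi(h)\le Cs\ln(2/s)+C/t.
\]
Insert this in \eqref{jen} and use $K(h)\le\min(N^2,h^{-2})$. The term $C/t$ gives $O(N/t)$. For the other term, the ranges $h<1/N$, $1/N\le h<1/t$ and $h\geq1/t$ give $O(t\ln\frac{2N}t)$, $O(t\ln^2\frac{2N}t)$ and $O(t)$ respectively. \qed

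\subsection{A formula for all sizes}

\begin{corollary}\label{C2}
Let $\kappa(t)=\ln\capa I(t)-\frac1t\ln\sin\frac{\pi\epsilon}2$. As $t\to\infty$ through real values, $\kappa(t)=o(1/t)$ and, uniformly in $N\ge1$,
\[
\ln P_N(t)=tF(N/t)+N^2\kappa(t)+o(N)=(1+o(1))\,tF(N/t).
\]
\end{corollary}

\begin{proof}
Fix $M$. For $N\ge Mt$, theorem \ref{T2} and proposition \ref{PW} give
\[
|\ln P_N(t)-tF(N/t)-N^2\kappa(t)|\le CN\big(M^{-1}\ln^2(2M)+t^{-1}\big).
\]
For $N\le(M+1)t$ we have $\ln P_N(t)-tF(N/t)=o(N)$. This follows from \eqref{main2} if $N\ge t/2$, and from proposition \ref{Pfar}(a) otherwise. Comparing the two estimates at $N=\lceil Mt\rceil$ gives $\limsup|t\kappa(t)|\le CM^{-2}\ln^2(2M)$. Since $M$ is arbitrary, $\kappa(t)=o(1/t)$, and the first equality follows. The second holds because $|F(x)|\ge c(x+x^2)$ for some $c>0$.
\end{proof}

\section{First strong return time and Poisson limit}\label{S5}

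Let $\mathcal R\subset[0,\infty)$ be the closed set of strong return times. An \textbf{entrance time} is the left endpoint of a component of $\mathcal R$ not containing $0$. The smallest one is the first strong return time $\tau_N$ of \cite{M1}. Its discrete analogue is $n_0=\min(\mathcal R\cap\N^*)$.

\begin{theorem}\label{T3}
Let the $\theta_j$ be either the eigenangles of a Haar unitary matrix or independent uniform variables on $[-\pi,\pi]$. For fixed $\epsilon\in(0,1)$ and $N\to\infty$, each of the point processes
\[
\big\{\tfrac14N\epsilon^{N-1}t:\ t\text{ an entrance time}\big\},\qquad\big\{\epsilon^Nn:\ n\in\mathcal R\cap\N^*\big\}
\]
converges in law to the Poisson process of intensity $1$ on $[0,\infty)$. In particular, $\frac14N\epsilon^{N-1}\tau_N$ and $\epsilon^Nn_0$ converge in law to the exponential distribution of mean $1$.
\end{theorem}

We compute factorial moments and sort tuples of times by their linear relations, as is done for random lattices in \cite{Vin,Sod}. Hadamard's inequality will take care of the correlations between the eigenvalues.

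\subsection{Discretization of time}

Put $X_j=\theta_j/2\pi$ and $E_t=\{x\in[-\frac12,\frac12]:\|tx\|\le\epsilon/2\}$, where $\|\cdot\|$ is the distance to $\Z$. Let $[B]$ be the indicator of the event that all $X_j$ lie in $B$. In both models,
\begin{equation}\label{had}
\E[B]\le|B|^N.
\end{equation}
In the unitary case this is Hadamard's inequality for the Toeplitz matrix of $\mathbf 1_B$.

From now on $\delta=N^{-2}$ and $N$ is large. We define a grid $\mathcal T$, events $A_t$ for $t\in\mathcal T$, and a number $p$.
\begin{itemize}
\item In discrete time, $\mathcal T=\N^*$, $A_t=\{t\in\mathcal R\}$ and $p=\epsilon^N$.
\item In continuous time, $\mathcal T=\delta\Z\cap[1,\infty)$, $A_t$ is the event that $(t,t+\delta]$ contains an entrance time, and $p=\frac14N\delta\epsilon^{N-1}$.
\end{itemize}
The points $tX_j$ move on $\R/\Z$ with speed at most $\frac12$. Between two components of $\mathcal R$, one of them must cross an arc of length $1-\epsilon$. So the components are at least $2(1-\epsilon)$ apart, and all entrance times are at least $2-\epsilon>1$. A passage through $[-\frac\epsilon2,\frac\epsilon2]$ lasts at least $2\epsilon>\delta$. In continuous time we therefore have
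\begin{equation}\label{sand}
0\le[E_{t+\delta}]-[E_t\cap E_{t+\delta}]\le\mathbf 1_{A_t}\le[E_t\cup E_{t+\delta}]-[E_t].
\end{equation}

Let $Q=\lceil e^{\sqrt N}\rceil$. We call $\mathbf t=(t_1,\dots,t_r)$ \emph{free} if $|\mathbf b\cdot\mathbf t|\ge Q^2$ for all $\mathbf b\in\Z^r$ with $0<|\mathbf b|_\infty\le Q$. The empty tuple is free.

\subsection{Joint return probabilities}

\begin{lemma}\label{Lfree}
For fixed $r\geq1$, $\mathbb P(A_{t_1}\cap\dots\cap A_{t_r})=(1+o(1))p^r$ uniformly over free $\mathbf t\in\mathcal T^r$.
\end{lemma}

\begin{proof}
Let $B_i$ be $E_{t_i}$, $E_{t_i+\delta}$, their intersection or their union. Then $x\in B_i$ if and only if $t_ix\bmod1$ lies in an interval whose endpoints are $1$-Lipschitz in $x$. The length $\ell_i(x)$ of this interval is respectively $\epsilon$, $\epsilon$, $\epsilon-\delta|x|$ or $\epsilon+\delta|x|$.

The Erd\H{o}s--Tur\'an--Koksma inequality \cite[theorem 1.21]{DT} bounds the box discrepancy of a probability measure $\nu$ on $(\R/\Z)^r$ by
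\[
C_r\Big(\frac1Q+\sum_{0<|\mathbf b|_\infty\le Q}\frac{|\hat\nu(\mathbf b)|}{\prod_i\max(1,|b_i|)}\Big).
\]
Cut $[-\frac12,\frac12]$ into $Q$ equal intervals, and let $\nu$ be the law of $x\mathbf t$ for $x$ uniform in one of them. Freeness gives $|\hat\nu(\mathbf b)|\le1/Q$, so the discrepancy is $O(Q^{-1}\ln^rQ)$. On each interval, the endpoints above and the functions $e^{2\pi imx}$ with $|m|<N$ vary by $O(N/Q)$. Hence the Fourier coefficients of order $|m|<N$ of $\mathbf 1_{\cap B_i}$ and of $\prod_i\ell_i$ differ by $O(N^r/Q)$.

The two Toeplitz matrices thus differ in norm by $O(N^{r+1}/Q)$, and the second is bounded below by $(\epsilon/2)^r$. Consequently
\[
\E\prod_i[B_i]=\big(1+O(N^{r+2}/Q)\big)\,\E\prod_{i=1}^r\prod_{j=1}^N\ell_i(X_j).
\]
In the independent model, the same formula follows from the coefficient $m=0$ alone. This proves the lemma in discrete time.

In continuous time, multiply the inequalities \eqref{sand} over $i$ and expand. The errors are $O(N^{r+2}\epsilon^{Nr}/Q)=o(p^r)$. Up to these errors, the two bounds are
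\[
\E\Big|\prod_j(\epsilon\mp\delta|X_j|)-\epsilon^N\Big|^r=(1+O(1/N))\,(N\delta\epsilon^{N-1})^r\;\E\Big(\frac1N\sum_j|X_j|\Big)^r.
\]
In both models, $\frac1N\sum_j|X_j|$ is bounded, has mean $\frac14$ and has variance $O(1/N)$. So the last expectation tends to $4^{-r}$.
\end{proof}

The next lemma says that one more return always costs an exponential factor, even at a time linearly related to the others.

\begin{lemma}\label{Lgap}
For each $m\ge0$ there is $c>0$ with the following property for large $N$. Let $t_0,\dots,t_m\ge1$, with $(t_1,\dots,t_m)$ free and $|t_0-t_i|\ge1-\epsilon$ for $i\ge1$. Then
\[
\big|\{x\in[-\tfrac12,\tfrac12]:\ \|t_ix\|\le\tfrac\epsilon2+\delta\text{ for }0\le i\le m\}\big|\le\epsilon^m-c.
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of such tuples $\mathbf t=(t_0,\dots,t_m)$, with $N\to\infty$, along which the lower limit of the measure is at least $\epsilon^m$. Pass to a subsequence on which $\mathbf b\cdot\mathbf t$ converges in $[-\infty,\infty]$ for every $\mathbf b\in\Z^{m+1}$. The law of $x\mathbf t\bmod1$ then converges to a measure $\nu$ with
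\[
\hat\nu(\mathbf b)=\lim\frac{\sin(\pi\,\mathbf b\cdot\mathbf t)}{\pi\,\mathbf b\cdot\mathbf t}.
\]
The closed cube $[-\frac\epsilon2,\frac\epsilon2]^{m+1}$ has $\nu$-measure at least $\epsilon^m$. By freeness, $(y_1,\dots,y_m)$ is uniform under $\nu$. Hence the open box
\[
\mathcal O=(\tfrac\epsilon2,1-\tfrac\epsilon2)\times(-\tfrac\epsilon2,\tfrac\epsilon2)^m
\]
satisfies $\nu(\mathcal O)=0$.

The vectors $\mathbf b$ for which $\lim\mathbf b\cdot\mathbf t$ is finite form a group. It contains an integer vector whenever it contains a non-zero multiple of it. By freeness, $\mathbf b\mapsto b_0$ is injective on this group. If the group is trivial, $\nu$ is uniform, a contradiction. So it is generated by one primitive vector $\mathbf b$ with $b_0\ge1$. Put $\ell=\lim\mathbf b\cdot\mathbf t$.

Comparing Fourier coefficients, $\nu$ is the average over $x\in[-\frac12,\frac12]$ of the uniform measures on the cosets $\{\mathbf y:\mathbf b\cdot\mathbf y=\ell x\bmod1\}$. Its support is $\{\mathbf y:\|\mathbf b\cdot\mathbf y\|\le|\ell|/2\}$. On $\mathcal O$, the form $\mathbf b\cdot\mathbf y$ fills an open interval of length $b_0(1-\epsilon)+B\epsilon$, where $B=\sum_{i\ge1}|b_i|$. Since $\mathcal O$ misses the support,
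\[
b_0(1-\epsilon)+B\epsilon+|\ell|\le1.
\]
If $B=0$, then $\ell=\lim b_0t_0\ge1$, which is impossible. If $B\ge1$, then $b_0=B=1$ and $\ell=0$. This means that $t_0\pm t_i\to0$ for some $i\geq1$, which the assumptions exclude.
\end{proof}

\subsection{Proof of theorem \ref{T3}}

Let $J\subset[0,\infty)$ be a finite union of bounded intervals. Let $\mathcal T_J$ be the set of grid points whose rescaled value lies in $J$. It has $(|J|+o(1))/p\le\epsilon^{-N}e^{o(N)}$ elements. The $r$-th factorial moment of $Z_J=\sum_{t\in\mathcal T_J}\mathbf 1_{A_t}$ is the sum of $\mathbb P(\bigcap_iA_{t_i})$ over the $r$-tuples of distinct points of $\mathcal T_J$.

In a tuple that is not free, choose a maximal free subtuple, of size $m<r$. Each other entry $t_0$ satisfies a relation $|b_0t_0+\sum b_it_i|<Q^2$ with this subtuple, where $b_0\ne0$ and $|\mathbf b|_\infty\le Q$. Given the subtuple, this leaves at most $Q^{O(1)}/\delta=e^{o(N)}$ values for $t_0$. So there are at most $\epsilon^{-Nm}e^{o(N)}=o(p^{-r})$ such tuples.

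If two entries are less than $1-\epsilon$ apart, the event $\bigcap_iA_{t_i}$ is empty. Otherwise, note that $A_t$ forces $\|tX_j\|\le\frac\epsilon2+\delta$ for all $j$. By \eqref{had} and lemma \ref{Lgap}, the probability is then at most $(\epsilon^m-c)^N$. The total contribution of the tuples that are not free therefore tends to $0$.

By lemma \ref{Lfree}, the free tuples contribute $|J|^r+o(1)$. Hence $Z_J$ converges in law to a Poisson variable of mean $|J|$. In particular $\mathbb P(Z_J=0)\to e^{-|J|}$ and $\E Z_J\to|J|$. By Kallenberg's criterion \cite[theorem 4.7]{Kal}, these two limits for all such $J$ imply convergence to the Poisson process. Finally, replacing an entrance time by its grid point moves the rescaled point by at most $p\to0$. \qed

\section{Conclusion and outlook}

For $t\to\infty$, the integer-time formula $tF(N/t)$ gives the leading order of $\ln P_N(t)$ whatever the size $N$. For bounded $N/t$ we found all the corrections down to $o(1)$. When $t\to\infty$ and $N/t\to\infty$, the error in theorem \ref{T2} is larger than the term $-\frac t4\ln(N/t)$ present at integer times. Identifying that term and the following ones remains open, as does the limit law of the first real-part return time of \cite{M1}.

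\appendix

\section{The local model: proof of lemma \ref{Lmodel}}

If $a=0$, take $u=1$ and $v=0$. Otherwise $0<|b|<\frac12$. Put $Z=z/(1+z)=\frac12+\frac i2\tan\frac\theta2$. The disc $|z|<1$ corresponds to $\Re Z<\frac12$, and $z=\infty$ corresponds to $Z=1$. With principal powers, $z^x=Z^x(1-Z)^{-x}$. Define
\[
U_x(Z)=\hyp(b,-b;x;Z),\qquad K_x(Z)=\frac bx\,\hyp(1+b,1-b;1+x;Z),
\]
so that $U_x'=-bK_x$. Set
\begin{equation}\label{uv}
u=U_x(Z),\qquad v=-z^{-x}ZK_x(1-Z).
\end{equation}

\subsection{Frequencies}

We use Euler's transformation and Gauss's connection formula \cite[section 15.8]{DLMF}. With $D=C-A-B\notin\Z$, they read
\begin{align*}
\hyp(A,B;C;Z)&=(1-Z)^D\,\hyp(C-A,C-B;C;Z)\\
&=\frac{\Gamma(C)\Gamma(D)}{\Gamma(C-A)\Gamma(C-B)}\,\hyp(A,B;1-D;1-Z)\\
&\quad+\frac{\Gamma(C)\Gamma(-D)}{\Gamma(A)\Gamma(B)}(1-Z)^D\,\hyp(C-A,C-B;1+D;1-Z).
\end{align*}
The first gives $v=-\frac bx(1-Z)^x\,\hyp(x-b,x+b;1+x;1-Z)$. Apply the second to $u$ and to this expression for $v$. The coefficients that appear are $H$ and
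\[
\frac{\Gamma(x)\Gamma(-x)}{\Gamma(b)\Gamma(-b)}=\frac{ab}x,\qquad
\frac{\Gamma(1+x)\Gamma(1-x)}{\Gamma(1+b)\Gamma(1-b)}=\frac{ax}b,\qquad
\frac{\Gamma(1+x)\Gamma(x-1)}{\Gamma(x-b)\Gamma(x+b)}=\frac{xH}{x-1}.
\]
Since $(1-Z)^x\hyp(x-b,x+b;x;Z)=u$, we obtain
\begin{equation}\label{uv2}
u+av=H\,U_{1-x}(1-Z),\qquad v+au=Hz^{1-x}(1-Z)K_{1-x}(Z).
\end{equation}
For fixed non-integer $x$, the functions $U_x(Z)$ and $(1-Z)K_x(Z)$ are analytic for $\Re Z<1$, and are $O(|Z|^{|b|})$ at infinity in $\Re Z\le\frac12$. As functions of $z$, they belong to the Hardy space $H^2$ of the disc. Replacing $Z$ by $1-Z$ replaces $z$ by $1/z$. Since $U_x(0)=1$, assertion (i) follows from \eqref{uv} and \eqref{uv2}.

\subsection{Uniform bounds}

First let $x\ge\frac12$, and put $\beta=|b|\le\sigma$. Euler's integral states that
\[
K_x(Z)=\frac bx\,\E(1-SZ)^{\beta-1},
\]
where $S$ has the Beta distribution with parameters $(1+\beta,x-\beta)$. For $\Re Z\le\frac12$ we have $|1-SZ|\ge\max(\frac12,S|Z|)$. So for $i\le4$, the $i$-th derivative of $(1-SZ)^{\beta-1}$ in $Z$ has modulus at most $CS^{\sigma-1}|Z|^{\sigma-1-i}$. Moreover
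\[
\E S^{\sigma-1}=\frac{\Gamma(\beta+\sigma)\Gamma(1+x)}{\Gamma(1+\beta)\Gamma(x+\sigma)}\le Cx^{1-\sigma}.
\]
Hence $|K_x^{(i)}(Z)|\le Cd^{-\sigma}|Z|^{\sigma-1-i}$. Integrating from $0$ gives $|U_x(Z)-1|\le C(|Z|/d)^\sigma$.

On the circle, $|Z|=|1-Z|\asymp1/\delta$ and $|\partial_\theta^iZ|\le C\delta^{-1-i}$. By the chain rule, $U_x(Z)-1$ and $(1-Z)K_x(Z)$ are atoms of order $\sigma$ and centre $0$. The same holds after exchanging $Z$ and $1-Z$. With \eqref{uv}, this proves (ii) for $x\ge\frac12$.

For $x<\frac12$, apply these bounds with $1-x$ in place of $x$ to the right-hand sides of \eqref{uv2}, and solve for $u$ and $v$. This proves (ii), because $0<H\le1$, $|1-x|\le d$ and $1-a^2\ge\cos^2\pi\sigma$. \qed

\section{Fourier coefficients of atoms: proof of lemma \ref{Losc}}

Use a smooth dyadic partition of unity in $\delta$ to write $g=\sum_{l\geq0}(g_l^++g_l^-)$, where $g_l^\pm$ is supported at distance $\asymp2^{-l}$ from $\pm\pi$, in a region where $\delta\asymp2^{-l}$. The $m$-th coefficient of $z^\alpha g_l^\pm$ is $(-1)^mA_l^\pm(m)$, with
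\[
A_l^\pm(y)=e^{\pm i\pi\alpha}\int g_l^\pm(\theta)\,e^{-i(y-\alpha)(\theta\mp\pi)}\frac{d\theta}{2\pi}.
\]
Differentiate $i\le2$ times in $y$. Then either bound the integral directly or integrate by parts four times. This gives
\[
|(A_l^\pm)^{(i)}(y)|\le Cd^{-\nu}\,2^{-l(1+i-\nu)}\min\big(1,(2^{-l}|y-\alpha|)^{-4}\big).
\]
Since $0<1+i-\nu<4$, the sum over $l$ is at most $Cd^{-\nu}|y-\alpha|^{\nu-1-i}$. \qed

\begin{thebibliography}{99}
\bibitem{BDT} D. Benko, P. Dragnev, V. Totik, Convexity of harmonic densities, \emph{Rev. Mat. Iberoam.} 28 (2012), 947--960.
\bibitem{BGK} G. Borot, A. Guionnet, K. Kozlowski, Large-$N$ asymptotic expansion for mean field models with Coulomb gas interaction, \emph{Int. Math. Res. Not.} (2015).
\bibitem{CFWW} C. Charlier, B. Fahs, C. Webb, M. D. Wong, Asymptotics of Hankel determinants with a multi-cut regular potential and Fisher--Hartwig singularities, arXiv:2111.08395.
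\bibitem{DMS} C. Dettmann, J. Marklof, A. Str\"ombergsson, Universal hitting time statistics for integrable flows, arXiv:1606.04068.
\bibitem{DT} M. Drmota, R. Tichy, \emph{Sequences, Discrepancies and Applications}, Springer, 1997.
\bibitem{DJ} M. Duits, K. Johansson, Powers of large random unitary matrices and Toeplitz determinants, \emph{Trans. Amer. Math. Soc.} 362 (2010).
\bibitem{Fahs} B. Fahs, \emph{Double scaling limits of Toeplitz, Hankel and Fredholm determinants}, PhD thesis, Universit\'e catholique de Louvain, 2017.
\bibitem{FG} E. Fedele, M. Gebert, On determinants identity minus Hankel matrix, \emph{Bull. London Math. Soc.} 51 (2019).
\bibitem{Joh} K. Johansson, On Szeg\H{o}'s asymptotic formula for Toeplitz determinants and generalizations, \emph{Bull. Sci. Math.} 112 (1988), 257--304.
\bibitem{Kal} O. Kallenberg, \emph{Random Measures}, 3rd ed., Akademie-Verlag and Academic Press, 1983.
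\bibitem{KO} M. Kotowski, M. Oszmaniec, Tight bounds on recurrence time in closed quantum systems, arXiv:2601.10409.
\bibitem{Kov} O. Kovrijkine, Some results related to the Logvinenko--Sereda theorem, \emph{Proc. Amer. Math. Soc.} 129 (2001).
\bibitem{M1} O. Marchal, Matrix models, Toeplitz determinants and recurrence times for powers of random unitary matrices, arXiv:1412.3085.
\bibitem{M2} O. Marchal, Asymptotic expansions of some Toeplitz determinants via the topological recursion, \emph{Lett. Math. Phys.} 110 (2020), 211--258.
\bibitem{M3} O. Marchal, Asymptotic expansion of Toeplitz determinants of an indicator function with discrete rotational symmetry and powers of random unitary matrices, arXiv:2112.01306.
\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, chapter 15.
\bibitem{Rains} E. Rains, Images of eigenvalue distributions under power maps, \emph{Probab. Theory Related Fields} 125 (2003).
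\bibitem{Sh} M. Shcherbina, Change of variables as a method to study general $\beta$-models: bulk universality, \emph{J. Math. Phys.} 55 (2014).
\bibitem{Simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, Amer. Math. Soc., 2005.
\bibitem{Sod} A. S\"odergren, On the Poisson distribution of lengths of lattice vectors in a random lattice, \emph{Math. Z.} 269 (2011).
\bibitem{Vin} I. Vinogradov, Limiting distribution of visits of several rotations to shrinking intervals, arXiv:1005.1622.
\bibitem{Widom} H. Widom, The strong Szeg\H{o} limit theorem for circular arcs, \emph{Indiana Univ. Math. J.} 21 (1971).
\end{thebibliography}

\end{document}
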